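# Optimal Edge Weights and Error Lower Bounds for the Tree-reweighted Inverse Ising Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-reweighted (TRW) inverse formula of Sano estimates the couplings of an Ising model in closed form. It contains free edge weights, and Sano predicted that optimizing them would improve its accuracy. We study how much can be gained. For zero-mean data, we give an explicit expression for the unique weights that minimize the TRW bound at the estimate they produce. These weights are asymptotically the *worst* choice in two families of strongly attractive zero-bias models: nearly homogeneous periodic grids, and fully-connected models with couplings uniform on $[0,\omega]$.

In the second family, fix $\omega$, let the number of spins $n$ grow, and use exact moments or $e^{\alpha n\omega}$ samples with $\alpha>1$. The optimized weights then have relative error asymptotic to $\sqrt{3n/2}$. Uniform weights give $1$, and the best spanning-tree weights, chosen with knowledge of the true couplings, give $\sqrt3/2$. If uniform random biases of any fixed size are added, every choice of weights either leaves the formula undefined on some edge or gives error at least $(1-o(1))\sqrt{3n/2}$. For $\alpha>2$, a different non-iterative formula has vanishing error. Finally, for fully-connected models with uniform mixed couplings, zero bias and exact moments, no spanning-tree weights asymptotically beat the zero estimate.

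## I. Introduction

The inverse Ising problem asks for the couplings of a pairwise binary model, given the statistics of its spins. It arises in the analysis of neural recordings, protein sequences and other data [2]. Maximizing the likelihood is expensive, so explicit formulae in the means and covariances are attractive. A standard example comes from the Bethe approximation [3]–[5].

Sano [1] derived the corresponding formula in the TRW approximation [6]. In his experiments it was the most accurate of four formulae for strongly attractive models, especially on the fully-connected graph. The formula depends on edge appearance probabilities $\rho$, which he took to be uniform. He expected that optimizing $\rho$ would improve the accuracy, and pointed to the weights that minimize the TRW bound. He regarded those weights as difficult to obtain analytically, and suggested that some easy choice might beat the uniform one.

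In this paper, we solve the optimization for zero-mean data and show that it can be harmful. We also prove lower bounds that hold for all weights at once. Table I collects the results for the fully-connected attractive ensemble of [1] with the biases set to zero. With the small random biases used in [1], the lower bound for all weights rises to order $\sqrt n$.

**Table I.** Asymptotic relative error from $e^{\alpha n\omega}$ samples, with couplings uniform on $[0,\omega]$, zero bias, fixed $\omega$ and $n\to\infty$. The TRW rows use spanning-tree weights.

| Estimator | $1<\alpha<2$ | $\alpha>2$ |
|---|---|---|
| TRW, weights optimizing the bound | $\sqrt{3n/2}$ | $\sqrt{3n/2}$ |
| TRW, uniform weights | $1$ | $1$ |
| TRW, any weights computed from the data | $\ge 1$ | $\ge\sqrt3/2$ |
| TRW, best weights given the true couplings | $\sqrt3/2$ | $\sqrt3/2$ |
| Best estimator of any kind | $1/2$ | $0$ |

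Both entries in the last row are attained by non-iterative formulae.

Section II fixes the problem, and Section III recalls the formula. Section IV finds the optimized weights and analyzes the inverse covariance of strongly ordered data. Section V discusses earlier work. The error bounds are proved in Section VI, and Section VII lists remaining questions.

## II. Ising Model and Inverse Problem

Let $G=(V,E)$ be a connected simple graph with $n$ vertices. The Ising model on $G$ is the distribution

$$\Pr(s)=\exp\Big(\sum_{ij\in E}J_{ij}s_is_j+\sum_{i\in V}h_is_i-\Phi(J,h)\Big),\qquad s\in\{\pm1\}^V .$$

The *data distribution* is either this distribution (exact moments) or the empirical distribution of $D$ independent samples. We write $\langle\cdot\rangle$ for its expectation, and set

$$m_i=\langle s_i\rangle,\qquad v_i=1-m_i^2,\qquad C_{ij}=\langle s_is_j\rangle-m_im_j,\qquad K_{ij}=-(C^{-1})_{ij}.$$

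When $h=0$, we include $-s$ in the data together with each sample $s$, so that $m=0$.

As in [1], the error of an estimate $\hat J$ is

$$\Delta=\|\hat J-J\|/\|J\|,$$

where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^E$. The estimate $\hat J=0$ has $\Delta=1$.

## III. Tree-reweighted Approximation

### A. Spanning trees and the bound

Let $\mathbb T$ be the convex hull of the indicator vectors of the spanning trees of $G$. By Edmonds' theorem [7], it consists of the vectors $\rho\ge0$ such that

$$\sum_{e\in E}\rho_e=n-1,\qquad \sum_{e\subseteq S}\rho_e\le|S|-1\quad(\emptyset\ne S\subseteq V).\tag{1}$$

We call $\rho\in\mathbb T$ *valid* if all its entries are positive. The uniform weights are $\rho^{\rm u}_e=(n-1)/|E|$.

At zero bias, the TRW upper bound on $\Phi$ [6] is

$$\Phi^{\rm TRW}(J;\rho)=n\ln2+\sum_e\rho_e\ln\cosh(J_e/\rho_e).\tag{2}$$

Indeed, convexity and spin-flip symmetry allow the TRW free energy to be minimized at zero magnetization, where the edges decouple. A term with $\rho_e=0$ is read as $|J_e|$.

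### B. The inverse formula

For an edge $e=ij$ with $K_e\neq0$, the formula of [1] can be written as

$$\hat J_e(\rho)=\frac{\rho_e}{4}\ln\frac{B_e+1}{B_e-1},\qquad B_e=m_im_j+\operatorname{sgn}(K_e)\sqrt{v_iv_j+\frac{\rho_e^2}{4K_e^2}}.\tag{3}$$

If $K_e=0$, then $\hat J_e=0$. The choice $\rho_e=1$ gives the Bethe formula. We write $\Delta(\rho)$ for the error of $\hat J(\rho)$.

In [1], the estimate appears as $\rho_e\operatorname{arctanh}t$, where $t+1/t=2B_e$. The sign printed there before the second square root selects the root with $|t|>1$. We use the root with $|t|<1$, as in [4, Eq. (34)], which gives (3).

The formula is defined exactly when $|B_e|>1$. Since $(1-m_im_j)^2-v_iv_j=(m_i-m_j)^2$, for $K_e>0$ this condition is

$$\rho_e>2K_e\,|m_i-m_j|.\tag{4}$$

For $m=0$ the formula is always defined, and it reduces to

$$\hat J_e(\rho)=\frac{\rho_e}{2}\operatorname{arcsinh}\frac{2K_e}{\rho_e}.\tag{5}$$

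## IV. Optimized Weights and Ordered Data

### A. Analytic solution for the weights

The weights that minimize (2) depend on the couplings, and the estimated couplings depend on the weights. We therefore call a valid $\rho$ *bound-optimal* if it minimizes $\Phi^{\rm TRW}(\hat J(\rho);\cdot)$ over $\mathbb T$. These are the fixed points of the procedure that alternates between the inverse formula and minimization of the bound.

For a connected subgraph $H$ and a partition $\mathcal P$ of its vertices, let $H[\mathcal P]$ be the set of edges of $H$ that join different parts. Define

$$\kappa_e=\max_{H\ni e}\ \min_{|\mathcal P|\ge2}\ \frac{\sum_{f\in H[\mathcal P]}|K_f|}{|\mathcal P|-1}.$$

The inner minimum is the *strength* of $H$ [9].

**Theorem 1.** *Suppose that $m=0$ and $K_e\ne0$ on every edge. There is exactly one bound-optimal $\rho^*$, and*

$$\rho^*_e=\frac{|K_e|}{\kappa_e},\qquad \hat J_e(\rho^*)=K_e\,\frac{\operatorname{arcsinh}(2\kappa_e)}{2\kappa_e}.$$

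*Proof.* The function (2) is convex in $\rho$. Its derivative in $\rho_e$ is $-g(|J_e|/\rho_e)$, where $g(x)=x\tanh x-\ln\cosh x$ is strictly increasing for $x\ge0$. Thus a valid $\rho$ is bound-optimal exactly when it is a mixture of maximum spanning trees for the edge values $g(|\hat J_e(\rho)|/\rho_e)$.

By (5), these values are obtained by applying one strictly decreasing function to $\ell_e=\rho_e/|K_e|$. Optimal spanning trees depend only on the ordering of the edge values. The condition therefore says that $\rho$ is a mixture of minimum spanning trees for $\ell$. This is the first-order condition for minimizing the strictly convex function $\sum_e\rho_e^2/|K_e|$ over $\mathbb T$.

Let $\rho^*$ be the unique minimizer, and let $\ell$ be its edge values. Every edge of a tree in the mixture has $\ell>0$. An edge with $\rho_e^*=0$ could be exchanged into that tree to lower its total value, so $\rho^*$ is valid. This proves existence and uniqueness.

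It remains to show that $\kappa_e=1/\ell_e$. For every $t$, a minimum spanning tree contains a spanning tree of each component of $\{f:\ell_f\le t\}$, and likewise of $\{f:\ell_f<t\}$.

First, let $H$ be the component of $\{f:\ell_f\le\ell_e\}$ that contains $e$. For every partition $\mathcal P$, each tree in the mixture has at least $|\mathcal P|-1$ edges in $H[\mathcal P]$. Hence

$$|\mathcal P|-1\le\sum_{f\in H[\mathcal P]}\rho_f^*\le\ell_e\sum_{f\in H[\mathcal P]}|K_f|,$$

and $\kappa_e\ge1/\ell_e$.

Conversely, let $H$ be any connected subgraph containing $e$, and put $t=\max_{f\in H}\ell_f$. Partition its vertices according to the components of $(V,\{f:\ell_f<t\})$. An edge of value $t$ belongs to some minimum spanning tree, so it joins different components. Thus $|\mathcal P|\ge2$. All edges of $H[\mathcal P]$ have value $t$, and each tree in the mixture contains at most $|\mathcal P|-1$ of them. It follows that $t\sum_{f\in H[\mathcal P]}|K_f|\le|\mathcal P|-1$. The strength of $H$ is therefore at most $1/t\le1/\ell_e$. ∎

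When the entries of $K$ have very different sizes, $\rho^*$ concentrates on a single tree.

**Corollary 1.** *In the setting of Theorem 1, let $T$ be a spanning tree. Suppose that $|K_e|\le\eta|K_f|$ whenever $e\notin T$ and $f$ lies on the path in $T$ joining the ends of $e$. Then $\|\rho^*-\mathbf 1_T\|_1\le2\eta|E|$.*

*Proof.* An edge $e\notin T$ belongs to a minimum spanning tree for $\ell$, so some $f$ on its path has $\ell_f\ge\ell_e$. Hence $\rho^*_e\le|K_e|\rho_f^*/|K_f|\le\eta$. Moreover, $\sum_{f\in T}(1-\rho_f^*)=\sum_{e\notin T}\rho_e^*$ by (1). ∎

### B. The inverse covariance of ordered data

For a configuration $s$, let $\sigma$ be its majority sign, with ties decided by $s_1$. Let $S=\{i:s_i\ne\sigma\}$, and put $x_i=\sigma\mathbf 1\{i\in S\}$, so that $s_i=\sigma-2x_i$. Under the data distribution, define

$$p_i=\langle\mathbf 1\{i\in S\}\rangle,\qquad r=\langle\mathbf 1\{|S|\ge2\}\rangle,\qquad v_0=\operatorname{Var}\sigma .$$

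We also set $y_i=1/p_i$ and $Y=\sum_iy_i$.

**Lemma 1.** *Fix $0<\delta\le1/20$. Consider a sequence of data distributions and a parameter $L\to\infty$ such that $\ln(n/v_0)=o(L)$ and*

$$|\ln p_i+L|\le\delta L\quad(i\in V),\qquad r\le e^{-(1+10\delta)L}.$$

*Then eventually $C$ is invertible and $v_i\ge v_0/2$ for all $i$. Uniformly in $i\ne j$,*

$$K_{ij}=(1+o(1))\,\frac{y_iy_j}{4Y}.\tag{6}$$

*Proof.* Put $c_i=\operatorname{Cov}(\sigma,x_i)$, so that $|c_i|\le2p_i$. Expanding $s=\sigma\mathbf 1-2x$ gives

$$C=v_0zz^\top+4\Gamma,\qquad z=\mathbf 1-2c/v_0,\qquad \Gamma=\operatorname{Cov}(x)-cc^\top/v_0 .$$

Here $z_i=1+o(1)$ uniformly. The $(i,j)$ entry of $R=\Gamma-\operatorname{diag}(p)$ is at most $r+5p_ip_j/v_0$ in absolute value. For large $L$, we therefore have $\|R\|_{\rm op}\le2ne^{-(1+10\delta)L}=o(\min_ip_i)$.

It follows that $\Gamma$ and $C$ are positive definite, and that $v_i=C_{ii}\ge v_0z_i^2\ge v_0/2$. Also,

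$$\|\Gamma^{-1}-\operatorname{diag}(y)\|_{\rm op}\le2\|R\|_{\rm op}\max_iy_i^2\le4ne^{(1-8\delta)L}.$$

This is exponentially smaller than each $y_i$, and than $y_iy_j/Y\ge n^{-1}e^{(1-3\delta)L}$. Hence $(\Gamma^{-1}z)_i=(1+o(1))y_i$ and $4/v_0+z^\top\Gamma^{-1}z=(1+o(1))Y$. Substitution in the Sherman–Morrison identity

$$4C^{-1}=\Gamma^{-1}-\frac{\Gamma^{-1}zz^\top\Gamma^{-1}}{4/v_0+z^\top\Gamma^{-1}z}$$

proves (6). ∎

To leading order, then, $K_{ij}$ records only how often single spins disagree with the majority. If also $m=0$, equation (5) gives, uniformly for $0<\rho_e\le1$,

$$\hat J_e(\rho)=\frac{\rho_e}{2}\Big(\ln K_e+\ln\frac1{\rho_e}+O(1)\Big).\tag{7}$$

We will bound the middle term using $\ln u\le u$ at $u=1/(n^2\rho_e)$, which gives

$$\rho_e\ln(1/\rho_e)\le2\rho_e\ln n+n^{-2}.\tag{8}$$

## V. Related Work

### A. Choosing the weights

Wainwright, Jaakkola and Willsky [6] characterized the weights that minimize the bound for a known model through maximum spanning trees, and computed them by a conditional gradient method. The first step of Theorem 1 is their optimality condition. The same authors used the bound for learning by pseudo-moment matching [12], which gives a different estimator from (3). Cosson and Shah [11] obtained approximation ratios for the log-partition function from balanced spanning-tree weights.

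The minimizer of $\sum_e\rho_e^2/|K_e|$ is Fujishige's lexicographically optimal base [8]. Its description through graph strength is classical, and it can be computed exactly with polynomially many minimum-cut computations [8]–[10]. We included a proof of that description for completeness. The new part of Theorem 1 is that the coupled problem for $(\hat J,\rho)$ reduces to this object, with weights read directly from $C^{-1}$.

### B. Limits of inverse formulae

Nguyen and Berg [13] traced the failure of mean-field inversion at low temperature to the coexistence of ordered states. Lemma 1 quantifies that mechanism for two such states. Ricci-Tersenghi [4] observed that the Bethe formula can cease to have a solution at low temperature in a field. Theorem 4 below concerns this obstruction for arbitrary weights.

Santhanam and Wainwright [14] showed that graph selection can require a number of samples exponential in the weighted degree, because strongly coupled spins rarely disagree. Theorem 5 uses the same phenomenon to locate a sharp threshold for the ensemble of [1]. Worst-case computational hardness of estimation from sufficient statistics is also known [15], whereas our bounds are unconditional and concern typical instances. We know of no earlier error lower bound for (3) that covers all choices of weights.

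## VI. Reconstruction Errors

### A. Grids and other regular graphs

Let $G$ be $d$-regular with $d\ge3$. Assume that every vertex set $S$ with $2\le|S|\le n/2$ has more than $d$ outgoing edges. By a theorem of Tindell (see [16]), this holds for every connected edge-transitive regular graph other than a cycle. Examples are periodic grids in two or more dimensions with equal sides of length at least three.

A nonempty proper subset $S$ spans at most $d(|S|-1)/2$ edges, so $\rho^{\rm u}$ is valid by (1).

For $W\in\mathbb R^E$, put $W_i=\sum_jW_{ij}$. Call $W$ *generic* if the numbers $W_i+W_j$, for $ij\in E$, are distinct. Almost every $W$ is generic, since $W_{ij}$ has coefficient two in $W_i+W_j$ and at most one in the other sums.

**Theorem 2.** *Fix such a graph, a number $0<\varepsilon\le1/(40d)$, and a generic $W\in[1-\varepsilon,1+\varepsilon]^E$. Use the exact moments of the model $J=\omega W$, $h=0$, and let $\omega\to\infty$. Up to additive errors $O(\varepsilon)+o(1)$,*

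$$\Delta(\rho^{\rm u})=\inf_\rho\Delta(\rho)=1-\frac2n,\qquad \Delta(\rho^*)=\sup_\rho\Delta(\rho)=\sqrt{1+2(d-2)\Big(1-\frac1n\Big)}.$$

*The extrema are over valid weights, and the constant in $O(\varepsilon)$ depends only on $G$.*

*Proof.* The probability of a configuration is proportional to $e^{-2w(S)}$, where $w(S)$ is the total coupling of the edges leaving $S$. Thus $r=O(e^{-2\omega(d+1)(1-\varepsilon)})$ and $p_i=(1+o(1))e^{-2\omega W_i}$. Lemma 1 applies with $L=2d\omega$, $\delta=1/(20d)$ and $v_0=1$. It gives

$$\ln K_{ij}=2\omega\big(W_i+W_j-\max_kW_k\big)+O(1).\tag{9}$$

By (7), we have $\hat J_e/\omega=d\rho_e+O(\varepsilon)+o(1)$ uniformly in $\rho$. Up to the stated errors, $\Delta(\rho)$ is therefore the square root of

$$\frac1{|E|}\sum_e(d\rho_e-1)^2=\frac{2d}{n}\|\rho\|^2-3+\frac4n .$$

On $\mathbb T$, this expression is smallest at $\rho^{\rm u}$ and largest at any spanning tree. These points give the two values in the theorem. By (9) and Corollary 1, $\rho^*$ converges to the unique maximum spanning tree for the edge values $W_i+W_j$. ∎

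On large periodic grids, optimizing the bound thus raises the error from about $1$ to about $\sqrt5$ in two dimensions, and to about $3$ in three.

### B. Fully-connected attractive models

Let $G$ be complete, and fix $\omega>0$ and $b\ge0$. Draw all parameters independently, with $J_e$ uniform on $[0,\omega]$ and $h_i$ uniform on $[-b,b]$. The experiment in [1] has $b=0.05$ and $n=16$.

Put $L=n\omega$. The data consist of $D=\lceil e^{\alpha L}\rceil$ samples for a fixed $\alpha>1$. We allow $\alpha=\infty$, meaning exact moments. In this subsection and the next, all statements hold with probability tending to one as $n\to\infty$. By the law of large numbers,

$$\|J\|^2=(1+o(1))\,|E|\omega^2/3=(1+o(1))\,L^2/6 .$$

Write $d_i=\sum_jJ_{ij}$, $h_S=\sum_{i\in S}h_i$ and $p_{ij}=\langle\mathbf 1\{i,j\in S\}\rangle$.

**Lemma 2.** *The following estimates hold uniformly in their indices.*

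*(a) $w(S)=(1+o(1))\,\omega|S|(n-|S|)/2$ for every vertex set $S$.*

*(b) $\ln p_i=-2d_i+O(1)=-(1+o(1))L$ and $\ln(1/v_0)=o(L)$. Also $r\le e^{-(2-o(1))L}$, under both the data distribution and the model.*

*(c) If $b>0$, then $|\langle x_i\rangle|=(1+o(1))p_i$. If $\alpha>2$, then $p_{ij}=(1+o(1))e^{4J_{ij}}p_ip_j$ for $i\ne j$.*

*(d) Some vertex $a$ has $d_a-d_i\ge\omega n^{1/3}/8$ for all $i\ne a$.*

*(e) Every interval of length $n^{1/4}$ contains $o(n)$ of the numbers $d_i$.*

*Proof.* (a) Let $1\le|S|=k\le n/2$. By Hoeffding's inequality, a relative deviation larger than $4\sqrt{(\ln n)/n}$ has probability at most $2n^{-4k}$. A union bound over all sets proves the claim.

(b) The model satisfies

$$\Pr(\sigma,S)\propto\exp\big(-2w(S)+\sigma(h_V-2h_S)\big).\tag{10}$$

Consequently, $\Pr(S)/\Pr(\emptyset)$ is within a factor $e^{2b|S|}$ of $e^{-2w(S)}$. By (a), the sets of size $k\le7$ contribute $e^{-(k+o(1))L}$ to the sum of these ratios. Larger sets contribute at most

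$$\sum_{k\ge8}\big(ne^{2b}e^{-(1-o(1))L/2}\big)^k=e^{-(4-o(1))L}.$$

Hence $\Pr(|S|\ge k)\le e^{-(k-o(1))L}$ for $k=1,2,3$. Since $|h_V|\le n^{2/3}$, each sign of $\sigma$ has probability $e^{-o(L)}$. This proves (b) for exact moments.

For samples, Markov's inequality bounds the frequencies of $\{|S|\ge2\}$ and $\{|S|\ge3\}$ by $n$ times their probabilities. Next, take any $O(n^2)$ events of probability at least $e^{-(\alpha-c)L}$, for a fixed $c>0$. By Chebyshev's inequality, all their frequencies are within a factor $1+o(1)$ of their probabilities. This applies to every configuration with $|S|\le1$, which proves (b). If $\alpha>2$, it also applies to every configuration with $|S|=2$.

(c) If $b>0$, then $|h_V|\to\infty$ in probability. By (10), given any $S$ of size at most two, $\sigma=\operatorname{sgn}h_V$ with probability $1-o(1)$. This gives the first claim. It also gives, for such $S$,

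$$\Pr(S)=(1+o(1))\exp\big(-2w(S)-2\operatorname{sgn}(h_V)h_S\big),$$

and this relation holds for $b=0$ as well. The second claim follows from $w(\{i,j\})=d_i+d_j-2J_{ij}$. Both claims pass to samples as in (b).

(d) Rescale to $\omega=1$. Let $\mathcal G$ be the set of coupling vectors for which the largest degree is attained at a unique vertex $a$, with

$$|d_a-(n-1)/2|\le n^{3/5},\qquad \sum_jJ_{aj}(1-J_{aj})\ge n/7 .$$

By Hoeffding's inequality and a union bound over vertices, $\mathcal G$ has volume $1-o(1)$.

On $\mathcal G$, apply $u\mapsto u+tu(1-u)$, with $t=n^{-2/3}$, to every coupling at $a$. This is an increasing bijection of $[0,1]$. It raises $d_a$ by at least $n^{1/3}/7$ and every other degree by at most $t/4$. The image therefore has the required gap. The vertex of largest degree is unchanged, so the map is injective on $\mathcal G$. Its Jacobian is

$$\prod_{j\ne a}\big(1+t(1-2J_{aj})\big)\ge\exp\big(t(n-1-2d_a)-nt^2\big)=1-o(1).$$

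Thus the image also has volume $1-o(1)$.

(e) The difference $d_i-d_j$ is a sum of $n-2$ independent, identically distributed centered variables. By the central limit theorem and Markov's inequality, only $o(n^2)$ pairs satisfy $|d_i-d_j|\le n^{1/4}$. An interval containing $k$ degrees produces $\binom k2$ such pairs. ∎

The proof also explains the restriction on $\alpha$. For $\alpha<1$, every sample equals $\pm\mathbf 1$, and $C$ is singular.

Lemmas 1 and 2 show that all $K_{ij}$ are positive. For some $c>0$ and distinct $i,j\ne a$, they give

$$\ln K_e=(1+o(1))L\ \ (e\in E),\qquad K_{ia}=\frac{1+o(1)}{4p_i},\qquad \frac{K_{ij}}{K_{ia}}\le e^{-cn^{1/3}}.\tag{11}$$

**Theorem 3.** *Let $b=0$ and $1<\alpha\le\infty$. With extrema taken over valid weights:*

*(a) $\inf_\rho\Delta(\rho)=\sqrt3/2+o(1)$;*

*(b) $\Delta(\rho^{\rm u})=1+o(1)$;*

*(c) both $\Delta(\rho^*)$ and $\sup_\rho\Delta(\rho)$ equal $(1+o(1))\sqrt{3n/2}$.*

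*Proof.* Equations (7), (8) and (11) give

$$|\hat J_e(\rho)-L\rho_e/2|\le o(L)\rho_e+n^{-2}.\tag{12}$$

Put $\Delta_0(\rho)=\|L\rho/2-J\|/\|J\|$. Since $\|L\rho/2\|\le(1+\Delta_0(\rho))\|J\|$, we obtain, uniformly over valid weights,

$$\Delta(\rho)=(1+o(1))\Delta_0(\rho)+o(1).\tag{13}$$

(a) By (1), the entries of $L\rho/2$ have mean exactly $\omega$. The entries of $J$ have mean $\bar J=(1+o(1))\omega/2$. Hence $\|L\rho/2-J\|^2\ge(1-o(1))|E|\omega^2/4$, and so $\Delta_0^2\ge3/4-o(1)$.

For the matching upper bound, take

$$\rho_e=\frac2n\cdot\frac{J_e+\omega/2}{\bar J+\omega/2}.$$

Then $L\rho_e/2-J_e=(1+o(1))\omega/2$ for all $e$, so it remains to check (1). The entries sum to $n-1$ and are at most $10/(3n)$. A set of size $k\le3n/5$ therefore spans weight at most $\binom k2\,10/(3n)\le k-1$. If $k>3n/5$, Lemma 2(a) shows that the outgoing edges have weight $(2+o(1))k(n-k)/n\ge n-k$. The set then spans weight at most $n-1-(n-k)=k-1$.

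(b) Here $L\rho^{\rm u}_e/2=\omega$, and $\omega-J_e$ has the same distribution as $J_e$.

(c) Every valid $\rho$ satisfies $\|\rho\|^2\le n-1$. By (11) and Corollary 1, $\rho^*$ is within $o(1)$ of the star centered at $a$, so $\|\rho^*\|=\sqrt{n-1}-o(1)$. Finally, $\Delta_0(\rho)$ differs by at most one from $\|L\rho/2\|/\|J\|=(1+o(1))\sqrt{3/2}\,\|\rho\|$. ∎

For the Bethe formula, (12) gives an error asymptotic to $\sqrt3\,n/2$. Uniform TRW is thus far more accurate than Bethe, as observed in [1]. In this limit, however, it returns nearly the same value $\omega$ on every edge.

We now restore the biases.

**Theorem 4.** *Let $b>0$ and $1<\alpha\le\infty$. Uniformly over $i\ne a$ and all $\rho_{ia}>0$, the estimate $\hat J_{ia}$ is defined only if $\rho_{ia}\ge1-o(1)$, and it is then at least $(1-o(1))n\omega/2$. Consequently, the formula with uniform weights is undefined on these $n-1$ edges. Every positive weight vector, valid or not, for which the formula is defined on all edges has*

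$$\Delta(\rho)\ge(1-o(1))\sqrt{3n/2}.$$

*Proof.* We have $m_i-m_a=2\langle x_a\rangle-2\langle x_i\rangle$ and $|\langle x_a\rangle|\le p_a=o(p_i)$. Lemma 2(c) and (11) give $2K_{ia}|m_i-m_a|=1+o(1)$. The first claim follows from (4).

For any edge $e=ij$ on which (3) is defined, use $m_im_j+\sqrt{v_iv_j}\le1$ and $\sqrt{u^2+t^2}\le u+\min\{t,t^2/(2u)\}$ to bound $B_e-1$. This yields

$$\hat J_e\ge\frac{\rho_e}{4}\ln\Big(1+\max\Big\{\frac{4K_e}{\rho_e},\ \frac{16K_e^2\sqrt{v_iv_j}}{\rho_e^2}\Big\}\Big).\tag{14}$$

Recall that $v_i\ge v_0/2=e^{-o(L)}$. If $\rho_e\le2$, the second term in the maximum gives $\hat J_e\ge(1-o(1))\rho_eL/2$. If $\rho_e\ge2$, the first gives $\hat J_e\ge\frac12\ln(1+2K_e)$, because $\rho\ln(1+4K_e/\rho)$ increases with $\rho$.

In either case $\hat J_{ia}\ge(1-o(1))L/2$, whereas $J_{ia}\le\omega$. These edges alone contribute $(1-o(1))nL^2/4$ to $\|\hat J-J\|^2$. Dividing by $\|J\|^2$ finishes the proof. ∎

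Discarding the undefined entries does not make the uniform choice accurate. By (14), every remaining entry is at least $(1-o(1))\omega$.

### C. The best possible accuracy

We next compare the TRW formula with arbitrary estimators. Let

$$t_{ij}=\tfrac12(1-C_{ij}-m_im_j)$$

be the frequency with which spins $i$ and $j$ disagree. Choose a pair $k\ne l$ that minimizes $t_{kl}$. For $i<j$ outside $\{k,l\}$, define

$$\tilde J_{ij}=\frac14\ln\max\Big\{1,\ \frac{t_{ik}+t_{jl}-t_{ij}-t_{kl}}{2\,t_{ik}t_{jl}}\Big\},\tag{15}$$

and put $\tilde J_e=0$ on the remaining edges. This formula uses the same input as (3). Its numerator is the four-point combination familiar from tree metrics [17], which here cancels the single-spin terms.

**Theorem 5.**

*(a) Let $b=0$ and $1<\alpha<2$. Every estimator based on the samples, even one that knows $\omega$, has $\Delta\ge1/2-o(1)$. Formula (5) with the halved weights $\rho_e=1/n$ attains this value. Every rule that selects valid weights from the samples has $\Delta(\rho)\ge1-o(1)$.*

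*(b) Let $b\ge0$ and $2<\alpha\le\infty$. Then (15) has $\Delta=o(1)$.*

*Proof.* (a) By Lemma 2(b), no sample has $|S|\ge2$. We may therefore draw the samples from the model conditioned on $|S|\le1$. This changes the joint distribution of couplings and samples by $o(1)$ in total variation. By (10), the conditioned model depends on $J$ only through $\mathbf d=(d_i)$. Thus we may treat any estimate $J'$ as a function of $\mathbf d$ and of independent randomness.

Put $A=J'-\frac\omega2\mathbf 1$ and $U=J-\frac\omega2\mathbf 1$. Let $E_0$ consist of the star at vertex $1$ and the edge $\{2,3\}$, and let $F=E\setminus E_0$. The incidence matrix of $E_0$ is square with determinant $\pm2$. Given $J_F$, the vector $\mathbf d$ therefore has density at most $\omega^{-n}$, supported in $[0,n\omega]^n$.

Hence the joint distribution of $(J_F,\mathbf d)$ is at most $n^n$ times the one in which $\mathbf d$ is independent of $J_F$ and uniform on this cube. Under the latter, Hoeffding's inequality bounds the probability of

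$$|A_F\cdot U_F|>\omega\sqrt{n\ln n}\,\|A\|$$

by $2n^{-2n}$. Its actual probability is thus at most $2n^{-n}$.

Also, $|A_{E_0}\cdot U_{E_0}|\le\omega\sqrt n\,\|A\|$ and $\|U\|^2=(1+o(1))|E|\omega^2/12$. It follows that $|A\cdot U|\le o(1)\|A\|\|U\|$, and so

$$\|J'-J\|^2\ge(1-o(1))\big(\|A\|^2+|E|\omega^2/12\big).\tag{16}$$

Dropping $\|A\|^2$ gives $\Delta^2\ge1/4-o(1)$. For $\rho_e=1/n$, equation (12) gives $\hat J_e=(1+o(1))\omega/2$, which attains this bound.

For a rule that selects valid weights, apply (16) to $J'=L\rho/2$. The entries of $A$ then have mean $\omega/2$, so $\|A\|^2\ge|E|\omega^2/4$. This gives $\Delta_0(\rho)\ge1-o(1)$, and (13) completes the proof.

(b) We have $t_{ij}=p_i+p_j-2p_{ij}=(1+o(1))(p_i+p_j)$. The fraction in (15) therefore equals

$$(1+o(1))\,\frac{p_{ij}+p_{kl}-p_{ik}-p_{jl}}{(p_i+p_k)(p_j+p_l)}.\tag{17}$$

Put $p^*=\max\{p_k,p_l\}$. Since $t_{kl}\le\min\{t_{ik},t_{il}\}$, every $i\notin\{k,l\}$ has $p_i\ge p^*/2$. By Lemma 2(c), (17) is bounded above by a constant. Thus all entries of $\tilde J$ are bounded.

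Call $i\notin\{k,l\}$ exceptional if $p_i\le np^*$. By Lemma 2(b), the degrees of the exceptional vertices lie in an interval of length $O(\ln n)$. By Lemma 2(e), there are $o(n)$ of them.

If neither $i$ nor $j$ is exceptional, Lemma 2(c) shows that (17) equals $(1+o(1))e^{4J_{ij}}$. The error is therefore $o(1)$ on all but $o(n^2)$ edges, and bounded on the rest. ∎

The halved weights are not valid in the sense of (1), but they still give an upper bound on $\Phi$, because (2) is nonincreasing in each $\rho_e$. For $b=0$ and $1<\alpha<2$, this settles the question of an easy improvement over uniform weights. No data-dependent spanning-tree weights are asymptotically better, while halving the uniform weights is optimal among all estimators.

### D. Fully-connected mixed models

For mixed couplings, Sano found the formula inaccurate on the fully-connected graph. At zero bias, no valid weights repair this. The next result includes the spin-glass scaling $\omega=\beta/\sqrt n$ for every fixed $\beta>0$.

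**Theorem 6.** *Let $G$ be complete, let $h=0$, and let the couplings be independent and uniform on $[-\omega,\omega]$, where $\omega=\omega_n$ satisfies $n\omega/\ln n\to\infty$. Use exact moments. With probability tending to one, all valid weights have $\Delta(\rho)\ge1-o(1)$.*

*Proof.* Put $L=n\omega$, $f_i=\sum_jJ_{ij}s_j$ and $\mu_i=\langle|f_i|\rangle$. The number $1/(C^{-1})_{ii}$ is the mean squared error of the best linear prediction of $s_i$ from the other spins. It is at least the mean conditional variance of $s_i$. By Jensen's inequality,

$$1/(C^{-1})_{ii}\ge\langle\cosh^{-2}f_i\rangle\ge e^{-2\mu_i}.$$

Since $C^{-1}$ is positive definite, $|K_{ij}|\le e^{\mu_i+\mu_j}$.

Hoeffding's inequality and a union bound give $\max_s\sum_{ij\in E}J_{ij}s_is_j\le\omega n^{3/2}$, except with probability at most $(2/e)^n$. Using $|f|\le1+f\tanh f$ and $\langle f_i\tanh f_i\rangle=\langle s_if_i\rangle$, we obtain

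$$\sum_i\mu_i\le n+2\omega n^{3/2}=\varepsilon^2nL,\qquad \varepsilon=(1/L+2/\sqrt n)^{1/2}\to0 .$$

All but $\varepsilon n$ vertices therefore have $\mu_i\le\varepsilon L$. Let $E'$ be the set of edges between these vertices. By (5), (8) and $\operatorname{arcsinh}u\le\ln(1+2u)$, each $e\in E'$ satisfies

$$|\hat J_e|\le\rho_e(\varepsilon L+\ln n+1)+n^{-2}.$$

Summing with (1) gives $\sum_{e\in E'}|\hat J_e|=o(n^2\omega)$, uniformly in $\rho$. As $E'$ omits only $o(n^2)$ edges,

$$\|\hat J-J\|^2\ge\sum_{e\in E'}J_e^2-2\omega\sum_{e\in E'}|\hat J_e|=(1-o(1))\|J\|^2 .\qquad ∎$$

## VII. Conclusion

We have obtained the bound-optimal weights of the TRW inverse formula for zero-mean data, and determined the best and worst errors over all valid weights in two strongly attractive zero-bias families. In both families the estimate is, to leading order, proportional to the weight vector itself. Uniform weights spread it over the graph. Optimizing the bound concentrates it on one spanning tree, which maximizes the error. In the fully-connected attractive ensemble, formula (15) shows that, for $\alpha>2$, the same moments allow accurate reconstruction without iteration.

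Our error bounds are asymptotic. They do not contradict the finite-size ranking reported in [1], and they do not say that optimizing the weights is harmful at every temperature.

Three questions remain. The first is to find the coupling strength at which optimization begins to hurt. The second is to determine the best error on grids with couplings uniform on $[0,\omega]$, where clusters of spins flip together and Lemma 1 need not apply. The third is whether the bound-optimal weights have an equally explicit form for nonzero means, where they must also lie in the domain of (3).
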